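# Quasi-solution of the Calderón problem at resistive inclusions: Hölder rates depend on shape and topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether pointwise bounds alone regularize the Calderón problem with full boundary data at a Hölder rate. The dimension is $n\ge3$, and the true conductivity equals $k<1$ on a connected inclusion $D$ with connected complement and $1$ elsewhere. It is compared with all measurable conductivities with values in $[k,1]$. The answer is governed by a class of vector fields on $D$ that we call $k$-dilations. If $\partial D$ is analytic and every $k$-dilation is a rigid motion, a Hölder stability estimate holds, and quasi-solutions chosen by the discrepancy principle converge at a Hölder rate. If $\partial D$ is smooth and there is a strict $k$-dilation, no Hölder rate holds. The borderline between these cases is left open. In particular, in three dimensions every such analytic inclusion of positive genus is recovered at a Hölder rate for every $k$, while no strictly star-shaped inclusion is, not even a ball. For some shapes the answer changes with $k$.

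## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\geq3$, be a bounded Lipschitz domain, and let $\Lambda_\sigma:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ be the Dirichlet-to-Neumann map of $\operatorname{div}(\sigma\nabla u)=0$. We wish to recover a conductivity $\sigma^\dagger$ from data $y^\delta$ with $\|y^\delta-\Lambda_{\sigma^\dagger}\|\le\delta$ in the operator norm. The method of quasi-solutions [17] does this by solving
$$
\inf_{\sigma\in M_\rho}\|\Lambda_\sigma-y^\delta\|,\qquad M_\rho:=\{\sigma\in L^\infty(\Omega):\rho^{-1}\le\sigma\le1\}, \tag{1.1}
$$
where $\rho\ge1$ is the regularization parameter.

For linear problems, Clason and Klassen [9] proved weak* convergence of this method and a rate in a Bregman distance. Their motivation was the hope that, in coefficient identification, the bounds that are needed anyway could replace a smoothing penalty. They singled out two-valued solutions as the promising case and proposed diffusion coefficients for further study. We take up this question for a resistive inclusion: $\sigma^\dagger=k<1$ in a connected set $D\Subset\Omega$ with connected complement, and $\sigma^\dagger=1$ outside. Neither $D$ nor $k$ is known to the method.

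As in [9], the discrepancy principle selects a radius below $\rho^\dagger:=1/k$. A Hölder rate therefore follows from an estimate
$$
\|\sigma-\sigma^\dagger\|_{L^1(\Omega)}\le C\|\Lambda_\sigma-\Lambda_{\sigma^\dagger}\|^\theta\qquad\text{for all }\sigma\in M_{\rho^\dagger}, \tag{1.2}
$$
in which no regularity of $\sigma$ is assumed. We show that the validity of (1.2) is a geometric question about the $k$-dilations of $D$, which are introduced in Definition 2.2.

- If $\partial D$ is analytic and all $k$-dilations are rigid motions, then (1.2) holds for some $C,\theta>0$ (Theorem 3.5). For $n=3$, this includes every analytic boundary of positive genus and every $k$.
- If $\partial D$ is smooth and there is a strict $k$-dilation, then (1.2) fails for every $\theta>0$ (Theorem 4.4), and the discrepancy principle has no Hölder rate (Theorem 5.1). This includes every strictly star-shaped $D$ and every $k$.

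The mechanism is as follows. Shrinking $D$ by a change of variables preserves the data, and for $n\geq 3$ it can raise the conductivity in $D$ above the lower bound. The gap left behind can be filled by a mixture of the two phases, and the slack gained in $D$ suffices to hide this mixture to every order. A solid torus cannot be shrunk into itself in this way. Instead it carries an equilibrium stress, which takes the place of the source condition in [9].

We comment on earlier work. Rates for nonlinear Ivanov regularization under variational source conditions are derived in [18], and box constraints are used for impedance tomography in [16]. Under smoothness bounds, the Calderón problem and the inclusion problem are logarithmically stable [1, 2]. This is optimal over classes of finite smoothness [23, 10], but those lower bounds do not prescribe either of the two conductivities. Lipschitz or Hölder estimates are known for finite-dimensional families [3, 8] and for special infinite-dimensional classes [30], and a sub-Hölder estimate is known for potentials with analytic difference [21]. For general bounded measurable conductivities in three dimensions, a recent preprint shows that even uniqueness fails [26]. None of these results decides (1.2).

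Several of our tools are borrowed. The stability proof uses monotonicity and localized potentials [12, 14], Runge approximation at polynomial cost [6, 27], and the Hashin–Shtrikman bound for polarization tensors [22, 7]. Its interface conditions are related to those of [13]. The instability proof uses Tartar's change of variables [19] and sequential laminates [4]. Cancellation by successive coatings appears for radial structures in [5], and the use of quadratic effects of oscillations goes back to Nash [25].

Section 2 introduces dilations and their dual description. Sections 3 and 4 prove stability and instability. Section 5 draws the consequences for the discrepancy principle, and Section 6 treats examples.

## 2 Dilations and equilibrium stresses

The following assumption holds throughout.

**Assumption 2.1.**

1. $n\ge3$, and $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain.
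2. $D\Subset\Omega$ is a connected open set with $C^\infty$ boundary $\Sigma$, and $\mathbb R^n\setminus\overline D$ is connected.
3. $\sigma^\dagger=k$ in $D$ and $\sigma^\dagger=1$ outside $D$, where $0<k<1$.

Let $s$ be the signed distance to $\Sigma$, negative in $D$, and let $D_t:=\{s<t\}$. Near $\Sigma$ we use coordinates $(y,s)\in\Sigma\times\mathbb R$ and the normal $\nu:=\nabla s$. For a symmetric matrix $M$, we write $M_{\nu\nu}:=\nu\cdot M\nu$, $M_{tt}$ for its restriction to $\nu^\perp$, and $(M\nu)_t$ for the tangential part of $M\nu$. The map
$$
M\mapsto\widetilde M:=(\operatorname{tr}M)I-2M
$$
is self-adjoint, and it is invertible because $n\geq3$. With $\kappa:=n-1+1/k$, set
$$
\mathcal P_k:=\{0\}\cup\{\Pi>0:\lambda_{\max}(\Pi)\operatorname{tr}\Pi^{-1}\le\kappa\},\qquad \mathcal K_k:=\{E:\widetilde E\in\mathcal P_k\}.
$$
Every $\Pi\in\mathcal P_k$ satisfies
$$
\Pi\ge k\,\lambda_{\max}(\Pi)\,I. \tag{2.1}
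$$
Since $\lambda_{\max}$ is convex and $1/\operatorname{tr}\Pi^{-1}$ is concave, both sets are closed convex cones.

We write $E(X)$ for the symmetric gradient of a vector field $X$, and call $X$ a *rigid motion* if $E(X)=0$. The space $BD(D)$ consists of the integrable fields for which $E(X)$ is a finite measure. Such fields have traces in $L^1(\Sigma)$, and
$$
\int_DT:dE(X)=\int_\Sigma T\nu\cdot X \tag{2.2}
$$
for every symmetric, divergence-free $T\in C(\overline D)$. This follows from the case of smooth $X$ by strict approximation [29].

**Definition 2.2.** A field $X\in BD(D)$ is a *$k$-dilation* if the measure $E(X)$ takes values in $\mathcal K_k$ and $X\cdot\nu\ge0$ on $\Sigma$. It is *strict* if $X\in C^\infty(\overline D)$, $X\cdot\nu>0$ on $\Sigma$, and $\Pi:=(\operatorname{div}X)I-2E(X)$ satisfies
$$
\Pi>0,\qquad\lambda_{\max}(\Pi)\operatorname{tr}\Pi^{-1}<\kappa\qquad\text{on }\overline D.
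$$
The set $D$ is *$k$-rigid* if every $k$-dilation is a rigid motion.

This definition and the results of this section also apply to $k=1$. We first show that the tangential part of a stress can be changed freely at $\Sigma$.

**Lemma 2.3.** *Let $B$ be a smooth symmetric matrix field on $\Sigma$ with $B\nu=0$, and let $\Psi\in C_c^\infty((-\infty,0])$ satisfy $\Psi(0)=\Psi'(0)=0$. For small $\ell>0$ there is a symmetric, divergence-free $T_\ell\in C^\infty(\overline D)$, supported where $s/\ell\in\operatorname{supp}\Psi$, such that*
$$
|T_\ell-\Psi''(s/\ell)B(y)|\le C|s|
$$
*with $C$ independent of $\ell$.*

*Proof.* Set $(T_\ell)_{ij}:=\sum_{p,q}\partial_p\partial_q\big(\ell^2\Psi(s/\ell)R_{ipjq}\big)$, where
$$
R_{ipjq}:=B_{ij}\nu_p\nu_q+B_{pq}\nu_i\nu_j-B_{iq}\nu_p\nu_j-B_{pj}\nu_i\nu_q.
$$
The tensor $R$ is antisymmetric in $(i,p)$ and symmetric under exchange of the two pairs. Hence $T_\ell$ is symmetric and divergence-free. The term in which both derivatives fall on $\Psi$ is $\Psi''B$. The others are bounded by $C(\ell|\Psi'|+\ell^2|\Psi|)\le C|s|$. ∎

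**Proposition 2.4.** *The set $D$ is $k$-rigid if and only if there is a symmetric, divergence-free $T\in C^\infty(\overline D)$ such that*
$$
T\nu=-p\nu\ \text{ with }p>0\text{ on }\Sigma,\qquad T(x):E>0\ \text{ for }x\in\overline D,\ E\in\mathcal K_k\setminus\{0\}. \tag{2.3}
$$

*Proof.* If $T$ exists and $X$ is a $k$-dilation, the right side of (2.2) is non-positive, which forces $E(X)=0$.

Conversely, let $D$ be $k$-rigid and suppose that no such $T$ exists. Let $\mathcal S$ be the space of pairs $(T,p)$ with $T$ smooth, symmetric and divergence-free and $T\nu=-p\nu$. The inequalities in (2.3) define an open convex cone in the uniform norm that is disjoint from $\mathcal S$. By separation, there are a $\mathcal K_k$-valued measure $H$ on $\overline D$ and a measure $q\ge0$ on $\Sigma$, not both zero, with
$$
\int_{\overline D}T:dH+\int_\Sigma p\,dq=0\qquad\text{for all }(T,p)\in\mathcal S. \tag{2.4}
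$$
Insert $T_\ell$ from Lemma 2.3 with $B=I-\nu\otimes\nu$ and $\Psi''(0)=1$. Letting $\ell\to0$ gives $\int_\Sigma B:dH=0$. Since $B:E=\frac12(\operatorname{tr}E+\widetilde E_{\nu\nu})>0$ on $\mathcal K_k\setminus\{0\}$, the measure $H$ does not charge $\Sigma$.

Now let $T$ be any smooth symmetric field with $T\nu=0$. The traction problem $\operatorname{div}E(w)=\operatorname{div}T$, $E(w)\nu=0$ has a smooth solution with $\|E(w)\|_\infty\le C\|\operatorname{div}T\|_{L^r}$ for a fixed $r>n$. Applying (2.4) to $T-E(w)$ gives $|\int T:dH|\le C\|\operatorname{div}T\|_{L^r}$. Hence $H=E(X)$ for some $X\in L^{r'}(D)$, and so $X\in BD(D)$.

By (2.2) and (2.4), the measure $q-X\cdot\nu\,dy$ annihilates every $p$ that occurs in $\mathcal S$. By solvability of the traction problem, these are all smooth $p$ with $\int_\Sigma p\,R\cdot\nu=0$ for every rigid motion $R$. After adding a rigid motion to $X$, we therefore have $q=X\cdot\nu\,dy$. Thus $X$ is a $k$-dilation and hence rigid. It follows that $H=0$ and $q(\Sigma)=\int_D\operatorname{div}X=0$, a contradiction. ∎

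## 3 Stability at rigid inclusions

In this section, $\Sigma$ is real-analytic and $D$ is $k$-rigid.

### 3.1 A source element

Let $\mathcal M$ be the real span of the fields $\operatorname{sym}(\nabla u\otimes\nabla v)$ on $\overline D$, where $u$ and $v$ are harmonic in a neighborhood of $\overline D$. For a matrix field $M$ near $\Sigma$, put
$$
\eta:=k^{-1}(\sigma^\dagger)^2M_{\nu\nu}+\operatorname{tr}M_{tt}.
$$
Suppose that $(M\nu)_t=0$, $M_{\nu\nu}>0$ and $M_{tt}<0$ on $\Sigma$. Then, near $\Sigma$,
$$
M=G\otimes G-\sum_{i=1}^nF_i\otimes F_i,\qquad G:=\frac{M\nu}{\sqrt{M_{\nu\nu}}}, \tag{3.1}
$$
where the $F_i$ are the columns of $(G\otimes G-M)^{1/2}$. Indeed, $G\otimes G-M$ annihilates $\nu$ and is positive definite on $\nu^\perp$. In particular, the $F_i$ are tangential and as smooth as $M$. Moreover,
$$
k^{-1}(\sigma^\dagger)^2|G|^2-\sum_i|F_i|^2=\eta+O(s^2). \tag{3.2}
$$

**Proposition 3.1.** *There is an $M\in\mathcal M$ such that, with traces taken from $D$,*

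1. *$(M\nu)_t=0$ and $\eta=0$ on $\Sigma$;*
2. *$M_{\nu\nu}>0$, $M_{tt}<0$ and $\partial_s\eta<0$ on $\Sigma$;*
3. *$M(x):\Pi>0$ for all $x\in D$ and $\Pi\in\mathcal P_k\setminus\{0\}$.*

*Proof. A smooth model.* Take $T$ and $p$ from Proposition 2.4 and write $T=\widetilde M_0$. On $\Sigma$, define
$$
M_*:=\frac p{1+k}\Big(\nu\otimes\nu-\frac k{n-1}(I-\nu\otimes\nu)\Big).
$$
This matrix satisfies (1), the first two inequalities in (2), and $\widetilde M_*\nu=-p\nu$. By (2.1), $M_*:\Pi\ge0$ on $\mathcal P_k$.

Apply Lemma 2.3 with $B=\widetilde M_*-T$. We choose $\Psi$ so that $\psi:=\Psi''$ satisfies $\psi(0)=1$, $\psi'(0)>0$ and $-c_1\le\psi<1$ on $(-\infty,0)$, with $c_1$ small. Such a $\Psi$ is obtained by integrating twice a function that increases from $0$ to $1$ on $[-1,0]$, and then cutting off slowly. Let $\widetilde M_1:=T+T_\ell$. In the layer,
$$
M_1=(1-\psi(s/\ell))M_0(y)+\psi(s/\ell)M_*(y)+O(|s|).
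$$
For small $\ell$, it follows that $M_1:\Pi\ge c\min\{|s|/\ell,1\}|\Pi|$ in $D$ for all $\Pi\in\mathcal P_k$. The choice $\Pi=I-(1-k)\nu\otimes\nu$ gives $\partial_s\eta<0$ on $\Sigma$. Thus $M_1$ satisfies (1)–(3), and $\operatorname{div}\widetilde M_1=0$.

Any $M$ that is sufficiently $C^2$-close to $M_1$ and satisfies (1) also satisfies (2) and (3). For (3), use (2.1), (3.1) and (3.2) in a fixed neighborhood of $\Sigma$, and continuity elsewhere. It remains to find such an $M$ in $\mathcal M$.

*Approximation.* We show that $M_1$ lies in the $C^\infty(\overline D)$-closure of $\mathcal M$. This is the Euclidean linearized anisotropic Calderón problem; compare [28]. Let $H$ be a symmetric distribution supported in $\overline D$ that annihilates $\widetilde M$ for all $M\in\mathcal M$. Taking $u,v=e^{(i\xi\pm\xi')\cdot x/2}$ with $\xi'\perp\xi$ and $|\xi'|=|\xi|$, we see that $H$ annihilates
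$$
(|\xi|^2I-\xi\otimes\xi-\xi'\otimes\xi')e^{i\xi\cdot x}.
$$
As $n\ge3$, these matrices span the symmetric matrices on $\xi^\perp$. Hence $H=E(X)$, where
$$
i\widehat X=2|\xi|^{-2}\widehat H\xi-|\xi|^{-4}(\xi\cdot\widehat H\xi)\xi.
$$
The field $X$ decays at infinity and is a rigid motion on the connected set $\mathbb R^n\setminus\overline D$, so it vanishes there. For a smooth extension of $M_1$, the function $\operatorname{div}\widetilde M_1$ vanishes to infinite order on $\overline D$. Therefore $H$ annihilates $\widetilde M_1$, and the Hahn–Banach theorem gives the claim.

*Correction.* Set $LM:=(M\nu)_t+\eta\nu$ on $\Sigma$, and consider the boundary value problem
$$
\Delta v=0\ \text{ in }D,\qquad LE(v)=f\ \text{ on }\Sigma
$$
for a vector field $v$. For the half-space solution $v=(c',c_n)e^{i\xi\cdot x'+|\xi|x_n}$, the homogeneous boundary conditions are
$$
|\xi|c'+i\xi c_n=0,\qquad i\xi\cdot c'+k|\xi|c_n=0.
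$$
They imply $(1+k)|\xi|c_n=0$ and then $v=0$. The problem is thus elliptic. For large $m$, the map $v\mapsto LE(v)$ from harmonic fields in $H^{m+1}(D)$ to $H^{m-1/2}(\Sigma)$ has a closed range $R_0$ of finite codimension [15].

Choose a finite-dimensional $\mathcal M'\subset\mathcal M$ with $L\mathcal M\subset R_0+L\mathcal M'$. If $M_2\in\mathcal M$ is close to $M_1$, then $LM_2$ is small. The open mapping theorem gives a small harmonic $v$ and a small $M'\in\mathcal M'$ with $LE(v)=L(M_2-M')$. These boundary data are analytic, so $v$ is analytic up to $\Sigma$ [24] and extends harmonically across it. Hence $E(v)=\sum_i\operatorname{sym}(\nabla x_i\otimes\nabla v_i)\in\mathcal M$, and $M:=M_2-M'-E(v)$ is as required. ∎

From now on, a function $u$ that is harmonic near $\overline D$ is redefined outside $D$ as the harmonic function with Cauchy data $(u,k\partial_\nu u)$. By the Cauchy–Kovalevskaya theorem, this gives a solution of $\operatorname{div}(\sigma^\dagger\nabla u)=0$ in some $D_t$, which we call a *local solution*. It also extends $M=\sum_i\operatorname{sym}(\nabla u_i\otimes\nabla v_i)$ to a neighborhood of $\overline D$.

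**Lemma 3.2.** *Properties (1) and (2) of Proposition 3.1 also hold for the exterior traces.*

*Proof.* Only the sign of $\partial_s\eta$ needs an argument. With $j_u:=\sigma^\dagger\partial_su$, we have $\eta=\sum(j_uj_v/k+\nabla_tu\cdot\nabla_tv)$, summed over the pairs $(u_i,v_i)$. Taking the surface divergence of $(M\nu)_t=0$ gives
$$
Y:=\sum(\nabla_tj_u\cdot\nabla_tv+\nabla_tj_v\cdot\nabla_tu)=-\sum(j_u\Delta_\Sigma v+j_v\Delta_\Sigma u).
$$
On either side of $\Sigma$, we have $\partial_sj_u=-\sigma^\dagger\Delta_\Sigma u-(\Delta s)j_u$. Therefore $\partial_s\eta$ equals $(\sigma^\dagger/k+1/\sigma^\dagger)Y$ plus curvature terms that are continuous across $\Sigma$. The factor equals $1+1/k$ on both sides, so $\partial_s\eta$ is continuous. ∎

### 3.2 The data functional

For $\sigma\in M_{\rho^\dagger}$, let $e:=\sigma-\sigma^\dagger$. Then $e\ge0$ in $D$ and $e\le0$ outside, and
$$
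\frac e{\sigma\sigma^\dagger}=\frac ek+g,\qquad 0\le g:=\frac{(\sigma-k)(1-\sigma)}{k\sigma}\le C|e|.
$$
Unmarked norms of functions are those of $L^2(\Omega)$. For $F\in L^2(\Omega)^n$, let $w_F\in H_0^1(\Omega)$ be such that $J_F:=\sigma\nabla w_F+eF$ is divergence-free. The form
$$
B(F,G):=\int_\Omega eF\cdot(G+\nabla w_G)
$$
is symmetric. For solutions $u,v$ of the equation with conductivity $\sigma^\dagger$ in $\Omega$, it satisfies $B(\nabla u,\nabla v)=\langle(\Lambda_\sigma-\Lambda_{\sigma^\dagger})u,v\rangle$. Using $\int J_F\cdot\nabla w_F=0$, we obtain the monotonicity identities
$$
B(F,F)=\int e|F|^2-\int\sigma|\nabla w_F|^2=\int\Big(\frac ek+g\Big)|\sigma^\dagger F|^2+\int\frac{|J_F|^2}\sigma. \tag{3.3}
$$
Also $|B(F,G)|\le C\||e|^{1/2}F\|\,\||e|^{1/2}G\|$. For Lipschitz $\varphi$, integration by parts gives
$$
B(\varphi F,G)-B(F,\varphi G)=\int\nabla\varphi\cdot(w_FJ_G-w_GJ_F). \tag{3.4}
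$$
Finally, $w_F$ minimizes $\int|\sigma\nabla w+eF|^2/\sigma$. Comparing $w_F$ with $0$, and $w_{\varphi F}$ with $\varphi w_F$, yields
$$
\|J_F\|\le C\|eF\|,\qquad\|J_{\varphi F}\|+\|\nabla(w_{\varphi F}-\varphi w_F)\|\le C_\varphi(\|J_F\|+\|w_F\|). \tag{3.5}
$$

**Lemma 3.3.** *Let $u,v$ be local solutions, let $t>0$ be small, and let $\chi\in C_c^\infty(D_t)$ equal $1$ near $\overline D$. There are $C,\theta>0$ such that, for all $\sigma\in M_{\rho^\dagger}$ and $\delta_\sigma:=\|\Lambda_\sigma-\Lambda_{\sigma^\dagger}\|$,*
$$
\int_{\Omega\setminus D_t}|e|+|B(\chi\nabla u,\chi\nabla v)|\le C\delta_\sigma^\theta.
$$

*Proof.* We use the following theorem [6]. If $K$ is compact with connected complement and $h$ is harmonic near $K$, then harmonic polynomials approximate $h$ uniformly on $K$ at a rate that is geometric in the degree. When $K$ has interior points, these polynomials grow at most geometrically on any fixed ball. Fix a ball $\mathcal B\Supset\Omega$. For $R\ge1$ we thus obtain harmonic polynomials $h_R$ with
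$$
\sup_K|h-h_R|\le C/R,\qquad\|h_R\|_{C^1(\mathcal B)}\le CR^m.
$$
Let $u_R:=h_R+Wh_R$, where $Wh\in H^1_0(\mathcal B)$ solves $\operatorname{div}(\sigma^\dagger\nabla Wh)=(1-k)\operatorname{div}(1_D\nabla h)$. Then $u_R$ solves the equation for $\sigma^\dagger$ in $\mathcal B$, and $\|Wh\|_{H^1}\le C\|\nabla h\|_{L^2(D)}$.

First let $h=0$ near $\overline D$ and $h=x_1$ near a small closed ball $B_0$ centered in $\overline\Omega\setminus D_t$. Take for $K$ a small closed neighborhood of $\overline D\cup B_0$. By interior estimates, the first identity in (3.3), and the sign of $e$,
$$
\int_{B_0\cap\Omega}|e|\le C(\delta_\sigma R^{2m}+R^{-2}).
$$
Optimizing in $R$ and covering $\overline\Omega\setminus D_t$ gives the first bound, for every $t>0$.

For a local solution $u$, let $w\in H^1_0(\mathcal B)$ solve $\Delta w=(1-k)\operatorname{div}(1_D\nabla u)$. Then $h:=u-w$ is harmonic near $K:=\overline{D_{2t}}$, and $w=Wh$. Therefore $\|\nabla(u_R-u)\|_{L^2(D_t)}\le C/R$. On $\{\chi\ne1\}\cap\Omega$ we have $|\nabla u_R|\le CR^m$. By the first bound, for some $\theta_1>0$,
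$$
\big\||e|^{1/2}(\nabla u_R-\chi\nabla u)\big\|\le C(R^{-1}+R^m\delta_\sigma^{\theta_1}).
$$
The same holds for $v$, while $|B(\nabla u_R,\nabla v_R)|\le C\delta_\sigma R^{2m}$. Choosing for $R$ a small negative power of $\delta_\sigma$ completes the proof. ∎

### 3.3 The stability estimate

Suppose that (1.2) fails for all $C$ and $\theta$. Then there are $\sigma_j\in M_{\rho^\dagger}$ with
$$
\|\sigma_j-\sigma^\dagger\|_{L^1}>j\,\delta_{\sigma_j}^{1/j}. \tag{3.6}
$$
We suppress the index $j$ and pass to subsequences freely. Let $\bar\nu:=\zeta(s)\nu$, where $\zeta$ is a cutoff equal to $1$ near $0$. Set $N:=\bar\nu/\sigma^\dagger$, $\omega:=-w_N$ and
$$
\varepsilon^2:=\int(|e||s|+g)+\|J_N\|^2+\|\omega\|^2. \tag{3.7}
$$
Since $e$ is bounded, $\|e\|_{L^1}\le C\varepsilon$. By (3.6), $\delta_\sigma^\theta=o(\varepsilon^2)$ for every $\theta>0$. Thus the quantities in Lemma 3.3 are $o(\varepsilon^2)$.

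In particular, $e\to0$ in $L^1(\Omega\setminus D)$. The second identity in (3.3), applied to $\chi\nabla u$ with $u=x_1$ in $D$, then gives $e\to0$ in $L^1(D)$. As $\varepsilon^2\le C\|e\|_{L^1}$, we conclude that $\varepsilon\to0$.

Let $\mathcal R$ be the ring of continuous functions on $\overline\Omega$ that are smooth up to $\Sigma$ from each side. Let $\mathcal F$ be the space of piecewise smooth fields $F$, compactly supported in $\Omega$, for which the tangential part and $\sigma^\dagger F\cdot\nu$ are continuous across $\Sigma$. It contains the fields $\chi\nabla u$ of Lemma 3.3. The next lemma says that $B$ is local to the accuracy we need.

**Lemma 3.4.** *Along a subsequence, for all $F,G\in\mathcal F$ and $\psi\in\mathcal R$,*
$$
\|w_F\|=o(\varepsilon),\qquad B(\psi F,G)-B(F,\psi G)=o(\varepsilon^2).
$$
*Consequently, up to $o(\varepsilon^2)$, a finite sum $\sum B(F_i,G_i)$ depends only on the field $\sum\operatorname{sym}(F_i\otimes G_i)$.*

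*Proof.* In identities between fields, $O(\varepsilon)$ refers to the $L^2$ norm. By the definition of $J_N$,
$$
\nabla\omega=\Big(\frac ek+g\Big)\bar\nu-\frac{J_N}\sigma=\frac ek\bar\nu+O(\varepsilon). \tag{3.8}
$$

*A priori bounds.* Write $F=\varphi N+V$, where $\varphi\in\mathcal R$ and $V\in\mathcal F$ is tangential on $\Sigma$, hence Lipschitz. Let $A:=k(V\otimes\bar\nu-\bar\nu\otimes V)$. By (3.8) and $\|es\|=O(\varepsilon)$,
$$
eV=A\nabla\omega+O(\varepsilon)=\operatorname{div}(\omega A)+O(\varepsilon).
$$
The field $\operatorname{div}(\omega A)$ is divergence-free because $A$ is skew. Hence $\nabla w_V=O(\varepsilon)$. Together with (3.5), this gives
$$
J_{\varphi N}=O(\varepsilon),\qquad J_F=eV+O(\varepsilon),\qquad w_F=-\varphi\omega+z_F,\quad\nabla z_F=O(\varepsilon). \tag{3.9}
$$

*The displacement of the interface vanishes.* On a collar of $\Sigma$, boundedness of $e$ gives
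$$
\Big(\int|e(y,s)|\,ds\Big)^2\le C\int|e(y,s)||s|\,ds. \tag{3.10}
$$
Thus $\varepsilon^{-1}\int e\,ds$ converges weakly to some $h\in L^2(\Sigma)$. It follows that $\varepsilon^{-1}\int_\Omega ef\to\int_\Sigma hf$ for every Lipschitz $f$. We have $B(\varphi N,V)=\int e\varphi N\cdot(V+\nabla w_V)=o(\varepsilon)$. So (3.3) and (3.9) yield
$$
\varepsilon^{-1}B(F,F)\to\int_\Sigma h\,(|V|^2+\varphi^2/k).
$$
By Lemma 3.3, $\int_\Sigma h\,(|\nabla_tu|^2+k|\partial_\nu u|^2)=0$ for every $u$ harmonic near $\overline D$, with interior traces.

Take $u=|x-y_0-t\nu(y_0)|^{2-n}$ with $y_0\in\Sigma$ and $t\downarrow0$. After multiplication by $t^{n-1}$, the weight in this integral is comparable to $t^{n-1}(t+|y-y_0|)^{2-2n}$. Hence $h$ vanishes at each of its Lebesgue points, and $h=0$.

*The correctors vanish.* Away from $\Sigma$, the functions $\omega/\varepsilon$ are bounded in $H^1$. In the collar, (3.8) and (3.10) bound their tangential derivatives in $L^2$ and their normal derivatives in $L^2(\Sigma;L^1(ds))$. The latter bound shows that a normal translation by $t$ changes $\omega/\varepsilon$ by $O(|t|^{1/2})$ in $L^2$. By the Kolmogorov–Riesz theorem, $\omega/\varepsilon\to\omega_0$ in $L^2(\Omega)$.

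Let $J_0$ be the weak limit of $J_N/\varepsilon$. Since $h=0$ and $g/\varepsilon\to0$ in $L^1$, equation (3.8) gives $\sigma^\dagger\nabla\omega_0=-J_0$. Here $\omega_0\in H^1_0(\Omega)$ and $J_0$ is divergence-free, so both vanish.

Any weak limit $z$ of $w_V/\varepsilon$ in $H_0^1(\Omega)$ satisfies $\operatorname{div}(\sigma^\dagger\nabla z)=0$, because $h=0$. The same holds for $(w_{\varphi N}+\varphi\omega)/\varepsilon$, because
$$
\sigma\nabla(w_{\varphi N}+\varphi\omega)=J_{\varphi N}-\varphi J_N+\sigma\omega\nabla\varphi.
$$
Both limits are therefore zero. This proves $\|\omega\|+\|z_F\|=o(\varepsilon)$, and with it the first claim.

*Locality.* Write $G=\varphi_GN+V_G$ as above. By (3.4), (3.9) and symmetry, it suffices to show that $\int ew_Ff=o(\varepsilon^2)$ for $f:=V_G\cdot\nabla\psi$. This function is Lipschitz, since $V_G$ is tangential on $\Sigma$. By (3.8), $e=k\bar\nu\cdot\nabla\omega+O(\varepsilon)$. Inserting this and $w_F=-\varphi\omega+z_F$, and integrating by parts, we get
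$$
\int ew_Ff=\frac k2\int\omega^2\operatorname{div}(\varphi f\bar\nu)-k\int\omega\operatorname{div}(z_Ff\bar\nu)+o(\varepsilon^2)=o(\varepsilon^2).
$$

For the last claim, use a partition of unity $\sum\psi_l^2=1$ to reduce to a set on which $\mathcal F$ has a frame $Z_1,\dots,Z_n$ over $\mathcal R$. Near $\Sigma$, take $N$ and $n-1$ tangent fields. If $F=\sum f_aZ_a$ and $G=\sum g_bZ_b$, then
$$
B(F,G)=\tfrac12\sum_{a,b}B\big((f_ag_b+f_bg_a)Z_a,Z_b\big)+o(\varepsilon^2).
$$
The sum on the right is linear in $\operatorname{sym}(F\otimes G)$. ∎

**Theorem 3.5.** *Let Assumption 2.1 hold, let $\Sigma$ be real-analytic, and let $D$ be $k$-rigid. Then (1.2) holds with constants $C,\theta>0$ that depend only on $\Omega$, $D$ and $k$.*

*Proof.* Otherwise, take the sequence above. Write $B[\cdot]$ for the functional on matrix fields that Lemma 3.4 defines up to $o(\varepsilon^2)$. Let $M$ be the extended field of Proposition 3.1. Choose $\chi$ as in Lemma 3.3 with $\chi^2=\chi_1^2+\chi_2^2$, where $\chi_1$ is smooth and supported in a thin collar of $\Sigma$, and $\chi_2\in C_c^\infty(D)$. Then
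$$
B[\chi_1^2M]+B[\chi_2^2M]=o(\varepsilon^2). \tag{3.11}
$$

*The collar.* The fields $\chi_1G$ and $\chi_1F_i$ from (3.1) belong to $\mathcal F$. Apply the second identity in (3.3) to $\chi_1G$ and the first to $\chi_1F_i$. Proposition 3.1 and Lemma 3.2 give $e\eta\ge c|e||s|$ in the collar. With (3.2), we obtain
$$
B[\chi_1^2M]\ge c\int\chi_1^2(|e||s|+g)+\|J_{\chi_1G}\|^2-o(\varepsilon^2). \tag{3.12}
$$

*The interior.* The measures $\varepsilon^{-2}e\,dx$ converge locally in $D$ to a measure $\mu\ge0$. For $F\in C_c^\infty(D)^n$, (3.3) gives $k\int e|F|^2\le B(F,F)\le\int e|F|^2$. By a diagonal argument, $\varepsilon^{-2}B$ converges on such fields to a bounded form on $L^2(\mu)^n$. By Lemma 3.4, this form commutes with multiplication by functions. It is therefore given by a matrix field $\Pi$ with $kI\le\Pi\le I$.

We claim that $\Pi\in\mathcal P_k$ $\mu$-almost everywhere. Since $\sigma\geq k$, we have
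$$
B(F,F)\ge\min_{w\in H_0^1(\Omega)}\Big(k\int_\Omega|\nabla w|^2+\int_De|F+\nabla w|^2\Big).
$$
Let $F$ be the $i$-th column of $\varphi Q$, where $\varphi\in C_c^\infty(D)$ and $Q$ is a constant matrix. Estimate $|F+\nabla w|^2\ge2\varphi(\varphi Q_{ii}+\partial_iw)-\varphi^2$. The terms containing $w$ are then bounded below by $-k^{-1}\|R_i(e\varphi)\|^2_{L^2(\mathbb R^n)}$, where $R_i$ is the Riesz transform. Summing over $i$ and using $e\le1-k$ gives
$$
\sum_iB(\varphi Q_{\cdot i},\varphi Q_{\cdot i})\ge(2\operatorname{tr}Q-\kappa)\int e\varphi^2.
$$
Hence, $\mu$-almost everywhere, $\operatorname{tr}(Q^T\Pi Q)\ge2\operatorname{tr}Q-\kappa$ for all $Q$. Taking $Q=\Pi^{-1}$ gives $\operatorname{tr}\Pi^{-1}\le\kappa$, which proves the claim. By Proposition 3.1(3),
$$
B[\chi_2^2M]\ge c\int\chi_2^2e-o(\varepsilon^2). \tag{3.13}
$$

*Conclusion.* From (3.11)–(3.13) and the exterior bound in Lemma 3.3,
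$$
\int(|e||s|+g)+\|J_{\chi_1G}\|^2=o(\varepsilon^2).
$$
There is a $\varphi\in\mathcal R$ with $|N-\varphi\chi_1G|\le C|s|$. So (3.5) and Lemma 3.4 give $\|J_N\|=o(\varepsilon)$, and Lemma 3.4 also gives $\|\omega\|=o(\varepsilon)$. By (3.7), $\varepsilon^2=o(\varepsilon^2)$, a contradiction. ∎

## 4 Instability in the presence of a strict dilation

In this section, $\Sigma$ need only be smooth. We blur the interface over a width $\varepsilon$ and cancel the effect on the data by perturbations of size $o(\varepsilon)$ inside $D$. These perturbations violate the lower bound, which a dilation will then restore. Until the last step, conductivities may be symmetric matrices.

### 4.1 Transfer operators

A *formal series* is a sum $\sum\varepsilon^{a_i}w_i$ with real exponents $a_i\to\infty$. It is $O(\varepsilon^a)$ if all $a_i\ge a$.

For $U=(U_1,U_2)\in C^\infty(\Sigma)^2$, let $u_U^\pm$ be the harmonic power series in $s$ with $u_U^\pm=U_1$ and $\partial_su_U^+=k\partial_su_U^-=U_2$ on $\Sigma$. Their coefficients are differential operators applied to $U$. Put
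$$
\langle U,V\rangle:=\int_\Sigma(U_2V_1-U_1V_2).
$$
We modify $\sigma^\dagger$ in finitely many disjoint thin layers, of the two kinds described below. Continued inward through them as a formal solution, $u_U^+$ emerges as $u^-_{SU}$. The *transfer operator* $S$ is a formal series of matrices of differential operators on $\Sigma$. Adding a layer further inside multiplies $S$ from the left by the operator of that layer. Green's formula and the constant solutions give
$$
\langle SU,SV\rangle=\langle U,V\rangle,\qquad S(1,0)=(1,0). \tag{4.1}
$$
We abbreviate $u:=u_U^-$ and $v:=u_V^-$.

**The blurred interface.** In $\{|s|<\varepsilon\}$, replace $\sigma^\dagger$ by the laminate
$$
\gamma^0:=\gamma_t(I-\nu\otimes\nu)+\gamma_\nu\,\nu\otimes\nu,\qquad\gamma_t:=\frac{1+k}2,\quad\gamma_\nu:=\frac{2k}{1+k}.
$$
Write $dx=\mathcal J\,dy\,ds$, and let $\Delta_s$ be the Laplace–Beltrami operator of the level surface $\Sigma_s$. The conductivity equation becomes $\partial_sY=H(s)Y$, where
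$$
Y=\begin{pmatrix}w\\ \mathcal J\gamma_\nu\partial_sw\end{pmatrix},\qquad H=\begin{pmatrix}0&(\mathcal J\gamma_\nu)^{-1}\\-\gamma_t\mathcal J\Delta_s&0\end{pmatrix}.
$$
If $H_1$ and $H_k$ belong to the constant conductivities $1$ and $k$, then $H=\frac12(H_1+H_k)$. Picard iteration gives a power series in $\varepsilon$ for the transfer operator $S_0$. Its first-order term vanishes, and with $K:=H_1-H_k$,
$$
S_0=I+\tfrac12\varepsilon^2\,(\partial_sK+KH_k-H_kK)|_{s=0}+O(\varepsilon^3).
$$
The bracket is the derivative at $0$ of $\Psi^{-1}K\Psi$, where $\Psi$ is the fundamental solution for $H_k$ with $\Psi(0)=I$. Since $\Psi$ preserves $\langle\cdot,\cdot\rangle$,
$$
\langle(S_0-I)U,V\rangle=\frac{\varepsilon^2}2\,\partial_s\Big|_{s=0}\int_{\Sigma_s}P\nabla u\cdot\nabla v+O(\varepsilon^3), \tag{4.2}
$$
where $P:=(1-k)(I-(1-k)\nu\otimes\nu)$.

**Weak layers.** Let $\ell:=\varepsilon^b$ with $0<b<1$, and let $\lambda:=\ell^{-2}$ and $t:=s/\ell$. We use formal series with terms $e^{i\lambda m\cdot x}W(y,t)$, where $m\in\mathbb R^n$ and $W$ is smooth. Smooth functions of $x$ act on these through their Taylor series in $s=\ell t$. A *weak layer* has conductivity $k(I+h)$, where $h$ is a real symmetric finite sum of such terms. We require that $h$ be supported in $\{-2<t<-1\}$ and that $h=O(\varepsilon^a)$ for some $a>0$.

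On sources supported in this layer, $\Delta$ has a formal right inverse $\Delta^{-1}$.

- For $m\ne0$, $\Delta$ acts on $W$ as $-\lambda^2|m|^2(1+O(\ell))$. It is inverted by a Neumann series, which preserves supports.
- For $m=0$, we have $\Delta=\ell^{-2}(\partial_t^2+O(\ell))$. It is inverted by repeated integration from $t=-1$. Each resulting term vanishes for $t\ge-1$ and is polynomial in $t$ for $t\le-2$.

In both cases, $\nabla\Delta^{-1}\operatorname{div}$ does not lower exponents. Hence
$$
w=\sum_{j\geq0} w_j,\qquad w_0:=u,\qquad w_{j+1}:=-\Delta^{-1}\operatorname{div}(h\nabla w_j)
$$
is a formal solution, with $\nabla w_j=O(\varepsilon^{ja})$. For $t\le-2$ it is harmonic with terms polynomial in $t$. It therefore equals $u^-_{S_hU}$ for a formal series $S_h$ of differential operators. By Green's formula,
$$
\langle(I-S_h)U,V\rangle=k\int h\nabla w\cdot\nabla v\,dx. \tag{4.3}
$$
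Terms with $m\ne0$ do not contribute to this integral, by repeated integration by parts.

**Lemma 4.1.** *Let $\gamma_\varepsilon$ consist of the blurred interface and finitely many weak layers with distinct exponents $b$. If its transfer operator is $I+O(\varepsilon^N)$, then $\|\Lambda_{\gamma_\varepsilon}-\Lambda_{\sigma^\dagger}\|\le C\varepsilon^{N-1}$.*

*Proof.* Let $u_f$ solve the equation for $\sigma^\dagger$ with boundary value $f$, where $\|f\|_{H^{1/2}}\le1$. It is smooth up to $\Sigma$ from both sides, with bounds independent of $f$. Let $U$ be its Cauchy data on $\Sigma$.

Truncate the formal solution with data $U$ at a high order. The result satisfies the equation, and the transmission conditions between the layers, up to $O(\varepsilon^N)$. Just outside and just inside the modified region, it agrees with $u_f$ up to $O(\varepsilon^N)$ in $C^1$. Gluing with cutoffs on scales at least $\varepsilon$ gives an $H^1$ function that equals $u_f$ near $\partial\Omega$ and has residual $O(\varepsilon^{N-1})$ in $H^{-1}(\Omega)$. Since $\gamma_\varepsilon$ is uniformly elliptic, the energy estimate gives the claim. ∎

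### 4.2 Cancellation to every order

Fix $\ell$ and $\lambda$ as above, and let $\mu$ be a positive power of $\varepsilon$. A *form of size $\mu$* is a formal sum of terms
$$
\mu'\lambda^{2-|\alpha|-|\beta|}\int c(y,t)\,\partial^\alpha u\,\partial^\beta v\,dx,\qquad|\alpha|,|\beta|\ge1,
$$
where $\mu'\le\mu$ is a power of $\varepsilon$ and $c\in C_c^\infty(\Sigma\times(-2,-1))$ is real. Such a term has *degree* $|\alpha|+|\beta|$ and *symbol* $\mu'c\,(i\xi)^\alpha(-i\xi)^\beta$.

**Lemma 4.2.** *For every form $z$ of size $\mu$, there is a weak layer with $h=O(\mu^{1/2})$ such that*
$$
\langle(I-S_h)U,V\rangle=\tfrac12\big(z(u,v)+z(v,u)\big)+O(\mu^{3/2}).
$$

*Proof. Reduction to symbols.* A derivative of $c$ costs a factor $\ell^{-1}=\lambda\ell$. So moving one derivative between $u$ and $v$, while leaving at least one on each, changes a term by a form of size $\mu\ell$. In degree at least three, every distribution of the derivatives is reached by such moves.

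Modulo forms of size $\mu\ell$, the part of degree at least three is thus determined by its symbol. Its symmetrization vanishes in odd degrees. It also vanishes if the symbol is divisible by $|\xi|^2$, because $\Delta u=0$.

*The effect of oscillations.* Take
$$
h=h_0+2\sum_mA_m\cos(\lambda m\cdot x)\,I,
$$
with non-oscillating $h_0=O(\mu)$ and $A_m=O(\mu^{1/2})$. The finitely many frequencies $m\ne0$ are to be distinct up to sign. Let $\Gamma(\xi):=\xi\otimes\xi/|\xi|^2$. By (4.3),
$$
k^{-1}\langle(I-S_h)U,V\rangle=\int h_0\nabla u\cdot\nabla v+\sum_mQ_m(u,v)+O(\mu^{3/2}), \tag{4.4}
$$
where
$$
Q_m(u,v):=-\sum_\pm\int A_m\nabla v\cdot\Gamma(\pm m-i\lambda^{-1}\nabla)(A_m\nabla u)
$$
and $\Gamma$ is expanded in its Taylor series at $\pm m$. Each $Q_m$ is a symmetric form of size $\mu$. Modulo forms of size $\mu\ell$, its symbol is $-A_m^2\sum_\pm\xi\cdot\Gamma(\xi\pm m)\xi$. Modulo $|\xi|^2$, this equals $A_m^2q_m$, where
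$$
q_m(\xi):=-\sum_\pm\frac{(\xi\cdot m)^2}{|m|^2\pm2\xi\cdot m}=-2\sum_{j\ge1}\frac{4^{j-1}(\xi\cdot m)^{2j}}{|m|^{4j-2}}.
$$

*Both signs are attainable.* Choose $L$ with $\lambda^{2-L}\le\mu^{1/2}$, so that terms of degree above $L$ are $O(\mu^{3/2})$. Let $\mathcal Q$ be the space of even real polynomials of degree at most $L$ without constant term, modulo multiples of $|\xi|^2$.

The truncated $q_m$ span $\mathcal Q$. Indeed, scaling $m$ separates the degrees, and powers of linear forms span the homogeneous polynomials. Moreover, the mean of $q_m$ over a sphere $|m|=r$ is radial, so it is zero in $\mathcal Q$. A linear functional that is non-negative on all $q_m$ therefore vanishes. Hence the convex cone generated by the $q_m$ is all of $\mathcal Q$. By continuity, this remains true if finitely many frequencies are excluded.

*Construction.* We match $z/k$ using (4.4). After discarding $O(\mu^{3/2})$, it has finitely many terms, all of degree at most $L$. Consider a term of even degree at least four, with symbol $\mu'c\,p(\xi)$. Write $\pm p=\sum r_m^\pm q_m$ in $\mathcal Q$, with $r^\pm_m>0$ and two disjoint sets of unused frequencies. Let $\chi$ be a cutoff in the layer that equals $1$ on $\operatorname{supp}c$, and set
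$$
A_m:=\tfrac12(\mu'r_m^\pm)^{1/2}(\chi\pm c).
$$
Since $(\chi+c)^2-(\chi-c)^2=4c$, these oscillations produce the required symbol in $\mathcal Q$. Do this for each such term, and match all remaining terms of degree two by $h_0$.

The mismatch is now the symmetrization of a form of size $\mu\ell$, up to $O(\mu^{3/2})$. The main terms in (4.4) are additive, so we may repeat the construction with new frequencies. After finitely many rounds, the mismatch is $O(\mu^{3/2})$. ∎

**Proposition 4.3.** *For every $N$ there are conductivities $\gamma_\varepsilon$ with $\|\Lambda_{\gamma_\varepsilon}-\Lambda_{\sigma^\dagger}\|\le C\varepsilon^N$ such that*
$$
\gamma_\varepsilon=I\ \text{ for }s>\varepsilon,\qquad\gamma_\varepsilon=\gamma^0\ \text{ for }|s|<\varepsilon,\qquad\gamma_\varepsilon=kI+o(\varepsilon)\ \text{ uniformly for }s<-\varepsilon.
$$

*Proof.* Start from the blurred interface. Add the weak layer with $b=1/4$ and
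$$
h=\frac{\varepsilon^2}{2k\ell^2}\varphi(t)P,
$$
where $\varphi\in C_c^\infty(-2,-1)$ satisfies $\int t^j\varphi\,dt=\delta_{j1}$ for $0\le j\le4$. Then $h=O(\varepsilon^{3/2})$. By (4.2) and (4.3), $S_hS_0=I+O(\varepsilon^3)$.

Suppose now that the layers built so far have transfer operator $S=I+Z+O(\varepsilon^{a+1})$. Here $a\ge3$, and $Z$ is a finite sum with exponents in $[a,a+1)$. By (4.1), the form $\langle ZU,V\rangle$ is symmetric and $Z(1,0)=0$. Hence $ZU$ involves only derivatives of $u$, and $\int_\Sigma(ZU)_2=0$ for all $U$.

The last property means that the adjoint of $U\mapsto(ZU)_2$ annihilates constants, so it factors through the gradient. Thus $\int(ZU)_2v=\int F(U)\cdot\nabla_tv$ for a differential operator $F$. The part of $F(U)$ without derivatives of $u$ is $uF_0$, where $\operatorname{div}_\Sigma F_0=0$ because $Z(1,0)=0$. Its contribution is antisymmetric. Consequently $\langle ZU,V\rangle$ is the symmetrization of a finite sum of terms
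$$
\varepsilon^{a'}\int_\Sigma c(y)\,\partial^\alpha u\,\partial^\beta v\,dy,\qquad a'\ge a,\quad|\alpha|,|\beta|\ge1.
$$

Let $r$ be the largest degree that occurs. Choose $b$ smaller than all previous exponents and so small that
$$
\mu:=\varepsilon^a\ell^{-1}\lambda^{r-2}\le\varepsilon^{a-1/4}.
$$
Replace evaluation at $s=0$ by integration against $\ell^{-1}\varphi(s/\ell)\,ds$, where $\varphi\in C_c^\infty(-2,-1)$ has the moments of $\delta_0$ up to a high order. This causes an error $O(\varepsilon^{a+1})$ and yields a form of size $\mu$.

Since $a\ge3$, we have $\mu^{1/2}=o(\varepsilon)$ and $\mu^{3/2}\le\varepsilon^{a+1}$. Lemma 4.2 thus gives a weak layer with $h=o(\varepsilon)$ and $S_h=I-Z+O(\varepsilon^{a+1})$. Then $S_hS=I+O(\varepsilon^{a+1})$. After finitely many steps, Lemma 4.1 gives the claim. ∎

### 4.3 Restoring the bounds

We use the following facts from homogenization [4, Sections 2.1 and 2.2]. Let $0<k'<1$. A matrix $A$ is a sequential laminate of the conductivities $k'$ and $1$ if
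$$
\vartheta(A-k'I)^{-1}=(1-k')^{-1}I+(1-\vartheta)Q/k'
$$
for some $\vartheta\in(0,1]$ and $Q\ge0$ with $\operatorname{tr}Q=1$. Every measurable field of such matrices is an $H$-limit of scalar conductivities with values in $\{k',1\}$. Eliminating $\vartheta$ by taking the trace, the condition becomes
$$
A>k'I,\qquad(n-1+1/k')B-(\operatorname{tr}B+1/k')I\ge0,\quad B:=(A-k'I)^{-1}. \tag{4.5}
$$

**Theorem 4.4.** *Let Assumption 2.1 hold, and let $D$ have a strict $k$-dilation. There is a $c_0>0$ with the following property. For every $N$ and all sufficiently small $\varepsilon>0$, there is a scalar conductivity $\sigma_\varepsilon$ with values in $\{k+c_0\varepsilon,1\}$ such that*
$$
\|\Lambda_{\sigma_\varepsilon}-\Lambda_{\sigma^\dagger}\|\le C_N\varepsilon^N.
$$
*Since $\|\sigma_\varepsilon-\sigma^\dagger\|_{L^1}\ge c_0|D|\varepsilon$, the estimate (1.2) fails for every $\theta>0$.*

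*Proof.* Extend the strict dilation $X$ smoothly to $\mathbb R^n$. For a small fixed $\beta>0$, put
$$
\Phi(x):=x-\beta\min\{2\varepsilon,(\varepsilon-s)_+\}X(x).
$$
This is a bi-Lipschitz map of $\Omega$ onto itself, equal to the identity outside $D_\varepsilon$. With $\gamma_\varepsilon$ from Proposition 4.3, the conductivity
$$
A:=\Big(\frac{D\Phi\,\gamma_\varepsilon\,D\Phi^T}{\det D\Phi}\Big)\circ\Phi^{-1}
$$
satisfies $\Lambda_A=\Lambda_{\gamma_\varepsilon}$ by a change of variables. We check (4.5) in $D_\varepsilon$ for $k'=k+c_0\varepsilon$.

*The blurred interface.* For $|s|<\varepsilon$, we have $D\Phi=I+\beta X\otimes\nu+O(\varepsilon)$. Consider first $\varepsilon=0$. At $\beta=0$, the matrix $B$ has the tangential and normal eigenvalues
$$B_t=\frac2{1-k},\qquad B_\nu=\frac{1+k}{k(1-k)}.
$$
The matrix $\kappa B-(\operatorname{tr}B+1/k)I$ in (4.5) is then a positive multiple of $\nu\otimes\nu$. At $\beta=0$ we also have
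$$
\partial_\beta A=\gamma_\nu(X\otimes\nu+\nu\otimes X)-(X\cdot\nu)\gamma^0,\qquad\partial_\beta B=-B(\partial_\beta A)B.
$$
The tangential block of the $\beta$-derivative of the matrix in (4.5) is therefore
$$
(X\cdot\nu)\big(\gamma_tB_t^2/k+\gamma_\nu B_\nu^2\big)I>0.
$$
By taking the Schur complement, (4.5) holds strictly, uniformly on $\Sigma$, for small $\beta>0$. Fix such a $\beta$. The inequality then persists for small $\varepsilon$.

*The interior.* For $s<-\varepsilon$, with $\Pi$ as in Definition 2.2,
$$
A\circ\Phi-k'I=\varepsilon(2k\beta\Pi-c_0I)+o(\varepsilon).
$$
Since $X$ is strict, (4.5) holds if first $c_0$ and then $\varepsilon$ is small. Neither $\beta$ nor $c_0$ depends on $N$.

*Scalar conductivities.* For fixed $\varepsilon$, the field $A$ is now the $H$-limit of conductivities $\sigma_j$ with values in $\{k',1\}$ that equal $1$ outside $D_\varepsilon$. This implies $\Lambda_{\sigma_j}\to\Lambda_A$ in norm; compare [11]. Indeed, let $f_j$ be weakly convergent boundary data. The solutions for $\sigma_j$ and for $A$ with these data have the same weak limit, so their difference tends to zero in $L^2$. The difference is harmonic near $\partial\Omega$ and has zero trace. By Caccioppoli's inequality, it tends to zero in $H^1$ near $\partial\Omega$, and hence $(\Lambda_{\sigma_j}-\Lambda_A)f_j\to0$. We take $\sigma_\varepsilon:=\sigma_j$ with $j$ large. ∎

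## 5 Parameter choice and convergence rates

Following [9], let $d(\rho,y^\delta)$ denote the value of (1.1). It is non-increasing in $\rho$. It is also continuous in $\rho$, as one sees by truncating conductivities. For fixed $\tau>1$, we choose $\rho$ by the discrepancy principle
$$
\delta<d(\rho,y^\delta)\le\tau\delta. \tag{5.1}
$$
This is possible for small $\delta$, because $d(\rho^\dagger,y^\delta)\le\delta$ and $\Lambda_1\ne\Lambda_{\sigma^\dagger}$. Since we do not assume that the infimum in (1.1) is attained, we call any $\sigma_\rho^\delta\in M_\rho$ with residual at most $d(\rho,y^\delta)+\delta$ a quasi-solution.

**Theorem 5.1.** *Let Assumption 2.1 hold, let $\rho$ satisfy (5.1), and let $\sigma_\rho^\delta$ be any quasi-solution.*

1. *If $\Sigma$ is real-analytic and $D$ is $k$-rigid, there are $C,\theta>0$ such that, whenever $\|y^\delta-\Lambda_{\sigma^\dagger}\|\le\delta$,*
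$$
|\rho-\rho^\dagger|+\|\sigma_\rho^\delta-\sigma^\dagger\|_{L^1(\Omega)}\le C\delta^\theta.
$$
2. *If $D$ has a strict $k$-dilation, then for every $\theta>0$ there is a $c>0$ such that, for small $\delta$ and all data with $\|y^\delta-\Lambda_{\sigma^\dagger}\|\le\delta/2$,*
$$
\rho^\dagger-\rho\ge c\delta^\theta,\qquad\|\sigma_\rho^\delta-\sigma^\dagger\|_{L^1(\Omega)}\ge c\delta^\theta.
$$

*Proof.* Since $d(\rho,y^\delta)>\delta\ge d(\rho^\dagger,y^\delta)$, we have $\rho<\rho^\dagger$. Hence $\sigma_\rho^\delta\in M_{\rho^\dagger}$ and
$$
|D|(\rho^{-1}-k)\le\|\sigma_\rho^\delta-\sigma^\dagger\|_{L^1}. \tag{5.2}
$$
As $\|\Lambda_{\sigma_\rho^\delta}-\Lambda_{\sigma^\dagger}\|\le(\tau+2)\delta$, the first claim follows from Theorem 3.5.

For the second, apply Theorem 4.4 with $N\ge1/\theta$ and $C_N\varepsilon^N=\delta/2$. Then $d((k+c_0\varepsilon)^{-1},y^\delta)\le\delta$. So (5.1) forces $\rho^{-1}>k+c_0\varepsilon$, and (5.2) gives the claim. ∎

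## 6 Examples

**Example 6.1.** Let $D$ be strictly star-shaped, that is, $(x-x_0)\cdot\nu>0$ on $\Sigma$ for some $x_0$. The field $X=x-x_0$ has $\Pi=(n-2)I$, so it is a strict $k$-dilation for every $k\in(0,1)$. Thus no smooth convex resistive inclusion admits a Hölder rate.

A handle rules out all non-trivial dilations.

**Proposition 6.2.** *If $n=3$ and $\Sigma$ has positive genus, then $D$ is $k$-rigid for every $k\in(0,1)$.*

*Proof.* For $n=3$ and $\Pi=\widetilde E$, we have $2E=(\operatorname{tr}\Pi)I-\Pi$. By (2.1), there is a $c>0$ such that $E\ge c(\operatorname{tr}E)I\ge0$ on $\mathcal K_k$. Fix $p>\max\{3,1/c\}$.

The genus of $\Sigma$ equals $\dim H^1(D;\mathbb R)$. Let $\alpha$ minimize $\int_D|\alpha|^p$ in a non-zero cohomology class. Locally, $\alpha$ is the gradient of a $p$-harmonic function with homogeneous Neumann condition. Such gradients are continuous up to the boundary [20]. Hence $\alpha\in C(\overline D)$, and $\alpha\cdot\nu=0$ on $\Sigma$. Stationarity under compactly supported deformations shows that
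$$
T:=p|\alpha|^{p-2}\alpha\otimes\alpha-|\alpha|^pI
$$
is divergence-free. Let $X$ be a $k$-dilation and $\mu:=\operatorname{div}X\ge0$. By (2.2),
$$
(pc-1)\int_D|\alpha|^p\,d\mu\le\int_DT:dE(X)=-\int_\Sigma|\alpha|^pX\cdot\nu\le0.
$$
Since $\alpha\ne0$, the measure $\mu$ vanishes on an open set.

Suppose that $\mu$ vanishes on $B_r(x_0)$, where $B_{2r}(x_0)\Subset D$. Testing $E(X)$ with the divergence-free field $(\Delta\varphi)I-D^2\varphi$ gives
$$
\int a:D^2\varphi\,d\mu=0\quad\text{for all }\varphi\in C_c^2(D),\qquad a:=I-\frac{dE(X)}{d\mu}.
$$
Here $2cI\le a\le I$. For $\varphi=(4r^2-|x-x_0|^2)_+^m$ with $m$ large, the integrand is positive where $r\le|x-x_0|<2r$. Thus $\mu$ vanishes on $B_{2r}(x_0)$. Since $D$ is connected, $\mu=0$, and so $E(X)=0$. ∎

Finally, the answer can change with the contrast.

**Example 6.3.** Let $A:=\operatorname{diag}(\frac32,1,\dots,1)$, and write each $x\ne0$ as $x=e^{tA}z$ with $|z|=1$. The set
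$$
D:=\{0\}\cup\{t+5z_1^2<0\}
$$
has an analytic boundary and is invariant under the coordinate reflections. The field $X=Ax$ points strictly outward and has a constant $\Pi>0$. It is therefore a strict $k$-dilation for small $k$.

On the other hand, $x\cdot\nabla(t+5z_1^2)=-\frac15$ where $z_1^2=\frac12$, so $x\cdot\nu<0$ on part of $\Sigma$. Since $\mathcal K_1=[0,\infty)I$, every $1$-dilation is a conformal Killing field
$$
X=x_0+Wx+ax+2(b\cdot x)x-|x|^2b,\qquad W^T=-W,
$$
with $a+2b\cdot x\ge0$ in $D$. Averaging over the reflections shows that $ax$ is also a $1$-dilation. Hence $a=0$, and then $b=0$.

Thus $D$ is $1$-rigid. By (2.1) and compactness, the stress given by Proposition 2.4 for $k=1$ satisfies (2.3) for all $k$ near $1$. For this inclusion, (1.2) therefore holds for $k$ near $1$ and fails for $k$ near $0$.

## 7 Conclusion

For a resistive inclusion in dimension $n\ge3$, regularity alone does not decide whether pointwise bounds give a Hölder rate. Under Assumption 2.1, they do if the boundary is analytic and the inclusion is $k$-rigid, and they do not if it has a strict $k$-dilation. In three dimensions, a solid torus and a ball lie on opposite sides for every contrast. In the stable case, the discrepancy principle finds the bound itself, so neither the conductivity of the inclusion nor any information on its regularity has to be supplied.

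Several questions remain open. Inclusions that have a non-rigid dilation but no strict one are covered by neither theorem. The exponent in Theorem 3.5 comes from a compactness argument and is not explicit. Theorem 4.4 excludes every Hölder modulus but does not identify the true one, which we expect to be logarithmic. We have also not addressed the numerical solution of the non-convex problem (1.1).
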